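\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Brownian sheet and Donsker's theorem\\ on hypercubes of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest expected uniform distance between the empirical process of $n$ uniform points of $[0,1]^p$ and a pinned Brownian sheet, over all couplings, is determined on the logarithmic scale for every growth rate of $p$. It is $n^{-\beta(c)+o(1)}$ when $p/\log n\to c$, where $\beta$ is given by an extremal problem for the Wiener process. In larger dimensions it is about $\sqrt p\,2^{-h/2}$, with $h=\log n/\log(p/\log n)$. As a consequence, Donsker's theorem holds up to dimension $2^{\sqrt{\log_2n}}$ and fails beyond it, the threshold being exact to within a power of $\log n$. The obstruction is found in the decomposition of the sheet into $2^p$ independent ramps.
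\end{abstract}

\section{Introduction}

The uniform law on $C:=[0,1]^p$ is the standard null model of multivariate goodness of fit and the starting point of Monte Carlo integration. A statistic based on the empirical distribution function is usually calibrated by putting a pinned Brownian sheet in the place of the empirical process. For fixed $p$ this is justified by the multivariate Donsker theorem (\cite{Dudley}). But $p$ is often large, and then one needs to know what sample size $n$ makes the substitution legitimate, and how accurate it is.

Caba\~na and Caba\~na (\cite{CC}) observe that the dependence of the null law on both $n$ and $p$ is poorly understood, and that this keeps distances between distribution functions out of use. They write the sheet as a sum of $2^p$ independent processes, one for each set of coordinates, and build uniformity tests on the terms. Their limit theorems keep $p$ fixed. We show that the same decomposition indicates the dimension at which the Gaussian limit is lost.

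The accuracy of the limit has been studied mainly in fixed dimension. The best coupling has a uniform error of order $n^{-1/2}\log n$ for $p=1$ (\cite{KMT}). For $p=2$ the bound $n^{-1/2}\log^2n$ of \cite{Tusnady} was lowered to $n^{-1/2}\log^{3/2}n$ in \cite{Castelle}. For $p\ge3$ there are the rates $n^{-1/(2p)}$ (\cite{Massart,Rio}) and $n^{-1/6}$ (\cite{DMR}), up to logarithms, and the lower bound $n^{-1/2}(\log n)^{(p-1)/2}$ (\cite{Beck}). Recent accounts are in \cite{CY,CMU}. For growing $p\le n$ it is known that the supremum of the empirical process has order $\sqrt p$ (\cite{HNWW,Doerr}), and there are Gaussian approximations for particular statistics, such as suprema (\cite{CCK}) or functions of the margins of bounded order (\cite{BP}). We know of no earlier determination of the range of dimensions in which the whole process is approximately Gaussian.

We obtain upper and lower bounds with matching exponents throughout. The error $n^{-1/2+o(1)}$ is attainable exactly when $p=o(\log n)$. After that the rate deteriorates, until multiplying the sample size by $p$ divides the error by only about $\sqrt2$. Since two independent processes are at distance of order $\sqrt p$, Donsker's theorem needs
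\[
n=p^{(1+o(1))\log_2p}
\]
observations. No polynomial sample size is enough, and an exponential one is far more than necessary.

The result is stated in Section \ref{sec:main}. Section \ref{sec:KL} constructs a Karhunen--Lo\`eve expansion adapted to the uniform norm, which loses no constant factor per coordinate. It is used in Section \ref{sec:upper} to build the coupling. The lower bounds are in Section \ref{sec:lower}, and a coupling lemma for random vectors is proved in the Appendix.

\section{The distance from the empirical process to the Brownian sheet}\label{sec:main}

The letter $K$ denotes positive absolute constants that may change at each occurrence. In particular they never depend on $p$. Logarithms without a subscript are natural.

\subsection{The two processes, and the Brownian ramps}

Let $\bm U_1,\dots,\bm U_n$ be independent and uniform on $C$, let $W$ be a Brownian sheet on $C$, and put
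\[
W_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\Big(f(\bm U_i)-\int_Cf\Big),\qquad
W_0(f)=\int_C\Big(f-\int_Cf\Big)\,dW .
\]
If $\chi_{\bm t}$ is the indicator of the box $[\bm0,\bm t]$, then $W_n(\bm t):=W_n(\chi_{\bm t})$ is the empirical process and $W_0(\bm t):=W_0(\chi_{\bm t})$ is the pinned sheet. We write $\|\cdot\|_\infty$ for the uniform norm on $C$.

Let $J=\{1,\dots,p\}$. By Theorem 2 and Corollary 1 of \cite{CC},
\begin{equation}\label{ramps}
W_0(\bm t)=\sum_{\emptyset\ne H\subset J}\Big(\prod_{j\notin H}t_j\Big)T_H(\bm t),
\end{equation}
where the {\em Brownian tents} $T_H$ are independent centred Gaussian processes with covariances $\prod_{j\in H}(s_j\wedge t_j-s_jt_j)$. The terms of the sum are the {\em Brownian ramps}, and we call $\#H$ their order.

\begin{definition}
The coupling distance is
\[
\Delta(n,p)=\inf\E\|W_n-W_0\|_\infty,
\]
where the infimum is over all joint constructions of the sample and $W_0$. The bounded Lipschitz distance is
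\[
\delta(n,p)=\sup_f|\E f(W_n)-\E f(W_0)|,
\]
where $f$ runs over the measurable functionals with values in $[0,1]$ that are $1$-Lipschitz for $\|\cdot\|_\infty$.
\end{definition}

Clearly $\delta\le\Delta$, and Donsker's theorem is the statement $\delta\to0$. Restriction to the face $t_p=1$ shows that both distances are nondecreasing in $p$.

\subsection{The optimal rate and the critical dimension}

For a probability measure $\nu$ on $[0,1]$, let $\lambda_1(\nu)\ge\lambda_2(\nu)\ge\cdots$ be the eigenvalues of the kernel $s\wedge t$ on $L^2(\nu)$, completed by zeros if necessary. For $\frac12<\tau\le1$ and $c\ge0$ define
\begin{equation}\label{beta}
\begin{gathered}
Z_\tau(\nu)=\sum_k\lambda_k(\nu)^\tau,\qquad Z_\tau=\sup_\nu Z_\tau(\nu),\\
\beta(c)=\sup_{1/2<\tau\le1}\frac{1-\tau-c\log Z_\tau}{2\tau}.
\end{gathered}
\end{equation}
We shall see that $\beta(0)=\frac12$, that $0<\beta(c)<\frac12$ for $c>0$, and that $\beta(c)\sim1/(2\log_2c)$ as $c\to\infty$.

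\begin{theorem}\label{main}$ $
\begin{itemize}
\item[(i)] If $n\to\infty$ and $p/\log n\to c\in[0,\infty)$, then
\[
\Delta(n,p)=n^{-\beta(c)+o(1)}.
\]
\item[(ii)] For $n\ge2$ put
\[
\ell=\log_2n,\qquad x=\log_2(p/\ell),\qquad h=\ell/x .
\]
There are absolute constants $x_0$ and $K_0$ such that, whenever $x\ge x_0$,
\begin{equation}\label{large}
\Big|\log_2\frac{\Delta(n,p)^2}{p}+h\Big|\le K_0\Big(\log(2+h)+\frac{h\log x}{x}\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor} Let $n\to\infty$ and $p=p(n)$.
\begin{itemize}
\item[(a)] $\Delta=n^{-1/2+o(1)}$ if and only if $p=o(\log n)$.
\item[(b)] $\Delta=O(n^{-\varepsilon})$ for some $\varepsilon>0$ if and only if $p=O(\log n)$.
\item[(c)] There is an absolute constant $K_1$ such that
\begin{align*}
\Delta\to0\ \text{ and }\ \delta\to0&\qquad\text{if }\ p\le2^{\sqrt{\log_2n}}(\log_2n)^{-K_1},\\
\Delta\to\infty\ \text{ and }\ \delta\to1&\qquad\text{if }\ p\ge2^{\sqrt{\log_2n}}(\log_2n)^{K_1}.
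\end{align*}
\item[(d)] $\Delta=o(\sqrt p)$ if and only if $p=n^{o(1)}$.
\end{itemize}
\end{corollary}

The proofs occupy the next three sections.

\begin{remark}\rm
Formula (\ref{ramps}) gives an informal reading of (\ref{large}). If the box $[\bm0,\bm t]$ has volume $e^{-s}$ and all its sides are close to $1$, the ramps of order $d$ contribute a variance close to $e^{-2s}s^d/d!$. The maximum over $s$ is of order $2^{-d}/\sqrt d$. There are $\binom pd$ such ramps, while a sample can imitate only about $n$ independent Gaussian variables. The two numbers meet at $d\approx h$.
\end{remark}

\section{An extremal Karhunen--Lo\`eve expansion of the Wiener process}\label{sec:KL}

In this section $p=1$. The nonzero $\lambda_k(\nu)$ are also the nonzero eigenvalues of the operator
\[
A_\nu=\int\chi_t\otimes\chi_t\,\nu(dt)\quad\text{on }L^2[0,1],
\]
since $\langle\chi_s,\chi_t\rangle=s\wedge t$. We use the standard facts that, for $0<\tau\le1$, the function $\tr A^\tau$ of a positive compact operator is increasing, concave and subadditive (for the last property see \cite{McCarthy}).

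Each $\chi_t$ is at squared distance at most $1/m$ from the span of $\chi_{1/m},\dots,\chi_{m/m}$. Hence $\sum_{k>m}\lambda_k(\nu)\le1/m$, so $\lambda_{2m}(\nu)\le m^{-2}$, and $\lambda_k(\nu)\le9k^{-2}$ for all $k$ and $\nu$. The map $\nu\mapsto A_\nu$ is continuous from the weak topology to the operator norm, because $t\mapsto\chi_t$ is continuous. It follows that $Z_\tau(\nu)$ is continuous and concave in $\nu$, and that its supremum is attained. The unit mass at $1$ has the single eigenvalue $1$, and the Lebesgue measure has the eigenvalues $((k-\frac12)\pi)^{-2}$. Therefore
\begin{equation}\label{Zsize}
Z_\tau\ge1,\qquad \frac1{K(2\tau-1)}\le Z_\tau\le\frac K{2\tau-1}.
\end{equation}

\subsection{The eigenfunctions of a maximizing measure}

The first assertion below is an optimality condition of the kind found in Kiefer's equivalence theory for designs (\cite{Kiefer}). The second is special to the Wiener process, and comes from its behaviour under changes of time.

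\begin{lemma}\label{extremal}
Let $\frac12<\tau<1$ and let $\nu$ maximize $Z_\tau(\nu)$. Then $L^2[0,1]$ has an orthonormal basis $(\phi_k)$ of eigenfunctions of $A_\nu$, with eigenvalues $\lambda_k>0$, and
\begin{align}
\sum_k\lambda_k^{\tau-1}\langle\chi_t,\phi_k\rangle^2&\le Z_\tau\quad\text{for every }t,\label{EL1}\\
\sum_k\lambda_k^\tau\,\phi_k(z)^2&=Z_\tau\quad\text{for almost every }z.\label{EL2}
\end{align}
\end{lemma}

{\bf Proof}. Write $A=A_\nu$ and $Z=Z_\tau$. By scaling there is $c_\tau>0$ such that, for $\lambda\ge0$,
\[
\lambda^\tau=c_\tau\int_0^\infty\log(1+\lambda/y)\,y^{\tau-1}dy,\qquad
\tau\lambda^{\tau-1}=c_\tau\int_0^\infty\frac{y^{\tau-1}}{\lambda+y}\,dy .
\]
The second formula is the derivative of the first, and both its sides are infinite at $\lambda=0$. Comparison with the measure $(\nu+\varepsilon\delta_t)/(1+\varepsilon)$ gives $\tr(A+\varepsilon\chi_t\otimes\chi_t)^\tau\le(1+\varepsilon)^\tau Z$. By the first formula and the rule for the determinant of a rank one perturbation, this reads
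\[
c_\tau\int_0^\infty\log\big(1+\varepsilon\langle\chi_t,(A+y)^{-1}\chi_t\rangle\big)\,y^{\tau-1}dy\le((1+\varepsilon)^\tau-1)Z .
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. Fatou's lemma and the second formula show that $\chi_t$ is orthogonal to the kernel of $A$ and that (\ref{EL1}) holds. The $\chi_t$ span a dense subspace, so the kernel is trivial.

Next let $g\ge0$ be bounded with $\int g^2=1$, and put $G(t)=\int_0^tg^2$. We also write $g$ for multiplication by $g$. Since $\langle g\chi_s,g\chi_t\rangle=G(s)\wedge G(t)$, the operator $gAg$ has the same nonzero eigenvalues as $A_{\nu'}$, where $\nu'$ is the image of $\nu$ under $G$. Thus $\tr(gAg)^\tau\le Z$. Let $w$ be the left side of (\ref{EL2}). H\"older's inequality for the Schatten norms of exponents $2\tau/(2\tau-1)$ and $2\tau$ gives
\[
\int gw=\tr\big(A^{\tau-1/2}\,A^{1/2}g\big)\le(\tr A^\tau)^{1-\frac1{2\tau}}\big(\tr(gAg)^\tau\big)^{\frac1{2\tau}}\le Z .
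\]
Taking the supremum over $g$ we get $\|w\|_2\le Z=\|w\|_1$, which forces $w$ to be constant.\qed

\subsection{The value of the maximum for $\tau$ close to one}

\begin{lemma}\label{nearone}
If $0<\sigma\le\frac14$, then $Z_{1-\sigma}\le1+K\sigma^{-3}2^{-1/\sigma}$.
\end{lemma}

{\bf Proof}. Fix any $\nu$ and put $\tau=1-\sigma$, $a=\int(1-t)\,d\nu$ and $b=\sum_{k\ge2}\lambda_k$. The trace of $A_\nu$ is $1-a$, and $\lambda_1\ge\langle1,A_\nu1\rangle=\int t^2d\nu\ge1-2a$. Hence $b\le a$ and
\[
\lambda_1^\tau=(1-a-b)^\tau\le1-\tau(a+b)\le1-\sigma a-(2-3\sigma)b .
\]
Let $\mu=(2-3\sigma)^{-1/\sigma}$, so that $2^{-1/\sigma}\le\mu\le K2^{-1/\sigma}$. If $\lambda\ge\mu$, then $\lambda^\tau\le(2-3\sigma)\lambda$. If $\lambda<\mu$, then $\lambda^\tau\le\mu^{1/3-\sigma}\lambda^{2/3}\le2\mu^{1/3}\lambda^{2/3}$. Consequently
\begin{equation}\label{step}
Z_\tau(\nu)\le1-\sigma a+2\mu^{1/3}\sum_{k\ge2}\lambda_k^{2/3}.
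\end{equation}

The operator $A'=\int(1-\chi_t)\otimes(1-\chi_t)\,d\nu$ has the same quadratic form as $A_\nu$ on the functions of zero integral. By interlacing, the last sum is at most $\tr(A')^{2/3}$. Let $m=\lceil1/\sigma\rceil$ and split $[0,1]$ into the sets $I_j=\{t:2^{-j-1}<1-t\le2^{-j}\}$, $0\le j<m$, and $I_m=\{t:1-t\le2^{-m}\}$. The substitution $t'=2^j(1-t)$ shows that the part of $A'$ coming from $I_j$ has the eigenvalues $2^{-j}\nu(I_j)\lambda_k(\nu_j)$, for some probability measure $\nu_j$. Also $\sum_{j<m}2^{-j}\nu(I_j)\le2a$ and $2^{-m}\le\mu$. Subadditivity and H\"older's inequality yield
\[
\tr(A')^{2/3}\le Z_{2/3}\sum_{j=0}^m\big(2^{-j}\nu(I_j)\big)^{2/3}\le K\big(\sigma^{-1/3}a^{2/3}+\mu^{2/3}\big).
\]
Insert this in (\ref{step}) and use $Ba^{2/3}-\sigma a\le B^3/\sigma^2$ with $B=K(\mu/\sigma)^{1/3}$. The result is $Z_\tau(\nu)\le1+K\mu\sigma^{-3}$.\qed

By this lemma $\log Z_\tau=o(1-\tau)$ as $\tau\to1$, so $\beta(c)>0$ for every $c$. By (\ref{Zsize}), $\beta(0)=\frac12$ and $\beta(c)<\frac12$ for $c>0$.

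\section{Construction of the coupling}\label{sec:upper}

\subsection{Sums of bounded vectors}

We use the martingale embedding of Eldan, Mikulincer and Zhai (\cite{EMZ}). They estimate the Euclidean length of the error. Here each direction must be controlled separately, with no power of the number of coordinates. The Euclidean norm is denoted by $|\cdot|$.

\begin{lemma}\label{vectors}
Let $n\ge2$ and $M\le n$. Let $\xi$ be a random vector of $\R^M$ with $|\xi|\le1$ that is a function of $m$ independent symmetric signs. One can construct $n$ independent copies of the signs, giving copies $\xi_1,\dots,\xi_n$ of $\xi$, and a centred Gaussian vector $G$ with the covariance of $X=\sum_i(\xi_i-\E\xi)$, so that
\[
\E\max_{\theta\in\Theta}|\langle\theta,X-G\rangle|\le K\sqrt{(m+\log n)\,\log^3n\,\log(2\#\Theta)}
\]
for every finite nonempty subset $\Theta$ of the unit ball.
\end{lemma}

The proof is in the Appendix.

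We also need two facts on oscillations. The boxes $[\bm0,\bm t]$ form a Vapnik--Chervonenkis class of dimension $p$. By \cite{Haussler}, for every probability measure $Q$ and $0<\varepsilon\le1$, their indicators have an $\varepsilon$-net in $L^2(Q)$ with at most $(K/\varepsilon)^{2p}$ elements. Next, suppose that a class $\mathcal F$ of functions bounded by $1$ has such nets of size $(K/\varepsilon)^{4p}$, and that $\|f\|_2\le s\le1$ for $f\in\mathcal F$. Then Corollary 5.1 of \cite{CCK} gives
\begin{equation}\label{maximal}
\E\sup_{f\in\mathcal F}|W_n(f)|\le K\Big(s\sqrt{p\log(e/s)}+\frac{p\log(e/s)}{\sqrt n}\Big).
\end{equation}
Dudley's entropy integral gives the same bound for $W_0$ without the second term. Since also $\|W_n\|_\infty\le\sqrt n$, the case $s=1$ shows that, for all $n$ and $p$,
\begin{equation}\label{trivial}
\Delta(n,p)\le K\sqrt p .
\end{equation}

\subsection{A bound for finite samples}

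\begin{theorem}\label{upper}
Let $n\ge3$, $p\ge1$, $\frac12<\tau<1$, and
\[
N=\frac n{p\log^4n},\qquad\rho=\big(Z_\tau^p\,N^{\tau-1}\big)^{\frac1{2\tau}}.
\]
If $\rho\le\frac12$, then $\Delta(n,p)\le K\rho\sqrt{p\log(1/\rho)}$.
\end{theorem}

The proof writes each $\chi_{\bm t}$ as an inner product of short vectors plus a remainder. Tensor products of such factorizations, without a remainder, were used for the discrepancy of boxes in \cite{MNT}.

\medskip

{\bf Proof}. Since $Z_\tau\ge1$, the hypothesis implies $N>1$, $p\le n$ and $\rho\ge N^{-1/2}$. Put $q=p\log(1/\rho)$. Then $q\le p\log n$, and so
\begin{equation}\label{qsmall}
\sqrt{q/n}\le N^{-1/2}\le\rho .
\end{equation}

{\em Splitting the indicators.} Take the basis of Lemma \ref{extremal}. For a multi-index $\bm k$ let
\[
\lambda_{\bm k}=\prod_{j}\lambda_{k_j},\qquad\phi_{\bm k}(\bm z)=\prod_j\phi_{k_j}(z_j),\qquad c_{\bm k}(\bm t)=\langle\chi_{\bm t},\phi_{\bm k}\rangle .
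\]
Multiplying $p$ instances of (\ref{EL1}) and of (\ref{EL2}) gives
\[
\sum_{\bm k}\lambda_{\bm k}^{\tau-1}c_{\bm k}(\bm t)^2\le Z_\tau^p,\qquad
\sum_{\bm k}\lambda_{\bm k}^\tau\phi_{\bm k}^2=Z_\tau^p\ \text{ a.e.}
\]
Define $\eta$ by $Z_\tau^p\eta^{-\tau}=N$, so that $\rho^2=N\eta$. The set $\Lambda=\{\bm k:\lambda_{\bm k}\ge\eta\}$ has at most $N$ elements. Introduce the vectors
\[
a(\bm t)=\big(\lambda_{\bm k}^{-1/4}c_{\bm k}(\bm t)\big)_{\bm k\in\Lambda},\qquad
v(\bm z)=\big(\lambda_{\bm k}^{1/4}\phi_{\bm k}(\bm z)\big)_{\bm k\in\Lambda},
\]
and define the remainder $r_{\bm t}$ by
\begin{equation}\label{split}
\chi_{\bm t}(\bm z)=\langle a(\bm t),v(\bm z)\rangle+r_{\bm t}(\bm z).
\end{equation}
On $\Lambda$ we have $\lambda_{\bm k}^{1/2-\tau}\le\eta^{1/2-\tau}$, and outside $\Lambda$ we have $\lambda_{\bm k}^{1-\tau}\le\eta^{1-\tau}$. Since $\eta^{1/2-\tau}Z_\tau^p=\sqrt N\rho$ and $\eta^{1-\tau}Z_\tau^p=\rho^2$, we get, for all $\bm t$ and almost all $\bm z$,
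\begin{equation}\label{bounds}
|a(\bm t)|^2\le\sqrt N\rho,\quad|v(\bm z)|^2\le\sqrt N\rho,\quad\|r_{\bm t}\|_2\le\rho,\quad|r_{\bm t}(\bm z)|\le2\sqrt N\rho .
\end{equation}

{\em Discretization.} Let $b=\lceil2\log_2n\rceil$. Take a $\rho$-net of the boxes in $L^2(C)$ and round its corners to the grid of mesh $2^{-b}$. As $p2^{-b}\le1/n\le\rho^2$, the resulting set $\mathcal N$ of corners gives a $2\rho$-net, and $\log(2\#\mathcal N)\le Kq$. By (\ref{maximal}) and (\ref{qsmall}), the supremum of $|W_n(\bm s)-W_n(\bm t)|$ over $\|\chi_{\bm s}-\chi_{\bm t}\|_2\le2\rho$ has expectation at most $K\rho\sqrt q$. The same is true of $W_0$. It is therefore enough to compare the processes on $\mathcal N$.

Replace $v$ and $r_{\bm t}$ by their averages over the cells of the grid. This preserves (\ref{bounds}), and it preserves (\ref{split}) almost everywhere for $\bm t\in\mathcal N$. By Bernstein's inequality, the Gaussian tail bound and (\ref{qsmall}),
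\[
\E\max_{\bm t\in\mathcal N}|W_n(r_{\bm t})|+\E\max_{\bm t\in\mathcal N}|W_0(r_{\bm t})|\le K\Big(\rho\sqrt q+\frac{\sqrt N\rho\,q}{\sqrt n}\Big)\le K\rho\sqrt q .
\]

{\em Coupling.} The vector $v(\bm U_i)$ is now a function of $m=pb$ binary digits of $\bm U_i$. Apply Lemma \ref{vectors} after dividing $v$ and the $a(\bm t)$, $\bm t\in\mathcal N$, by $(\sqrt N\rho)^{1/2}$. It produces these digits together with a vector that has the law of $W_0(v)$. Complete the sample with independent digits, and draw $W_0$ from its conditional law given that vector. Then
\[
\E\max_{\bm t\in\mathcal N}|\langle a(\bm t),W_n(v)-W_0(v)\rangle|\le K\frac{\sqrt N\rho}{\sqrt n}\sqrt{q\,p\log^4n}=K\rho\sqrt q .
\]
Adding the three contributions proves the theorem.\qed

\begin{remark}\rm
For fixed $p$, the choice $\tau=\frac12+1/\log n$ and (\ref{Zsize}) give $\Delta(n,p)=O(n^{-1/2}(\log n)^{p+5/2})$. We have not tried to optimize this power of the logarithm.
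\end{remark}

\subsection{The upper bounds of Theorem \ref{main}}

For (i), fix any $\tau<1$ at which the fraction in (\ref{beta}) is positive. Since $N=n^{1-o(1)}$,
\[
\rho=n^{-(1-\tau-c\log Z_\tau)/(2\tau)+o(1)}.
\]
Apply Theorem \ref{upper} and optimize over $\tau$. As $\beta(c)>0$, this gives $\Delta\le n^{-\beta(c)+o(1)}$.

For (ii), by (\ref{trivial}) we may assume that $h$ exceeds a large constant $h_0$. Take $\tau=1-\sigma$ with $1/\sigma=x+5\log_2x$. Since $p=\ell2^x$ and $\ell=hx$, Lemma \ref{nearone} gives
\[
p\log_2Z_\tau\le K\ell2^x\,x^3\,2^{-x}x^{-5}=Kh/x .
\]
Moreover $\log_2N\ge\ell-x-5\log_2(hx)$, so that
\[
\sigma\log_2N\ge h-K\Big(\log(2+h)+\frac{h\log x}x\Big).
\]
The right side is positive if $x_0$ and $h_0$ are large. Hence
\[
\log_2\rho^2=\frac{p\log_2Z_\tau-\sigma\log_2N}{\tau}\le-h+K\Big(\log(2+h)+\frac{h\log x}x\Big)=:\log_2\bar\rho^{\,2}.
\]
For $x_0$ and $h_0$ large, $2^{-h/2}\le\bar\rho\le\frac12$. The function $s\sqrt{\log(1/s)}$ increases on $(0,\frac12]$, so Theorem \ref{upper} gives $\Delta\le K\bar\rho\sqrt{ph}$. This is the upper bound in (\ref{large}).

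\section{Parts of the Brownian sheet that a sample cannot reproduce}\label{sec:lower}

In both regimes we cover the possible values of $W_n$ by a finite number of balls, and show that $W_0$ is unlikely to fall in any of them. The tool is Anderson's inequality (\cite{Anderson}): for a centred Gaussian vector $V$, a norm and a fixed $w$,
\[
\pr\{\|V-w\|\le r\}\le\pr\{\|V\|\le r\}.
\]
This comparison of a count with a small ball probability is customary in quantization (\cite{DFMS}), and also appears in discrepancy theory (\cite{Wengiel}).

\subsection{Ramps of high order: the case of large $p$}

\begin{theorem}\label{lower}
Let $d\ge1$ and $y\ge2$ be integers such that $\big(p/(2dy)\big)^d\ge128\,n$, and put
\[
r=\frac{\sqrt p}{40}\,2^{-d/2}d^{-1/4}\Big(1-\frac1y\Big)^d .
\]
There is a $1$-Lipschitz functional $D\ge0$, depending on the values at finitely many points of $C$, such that $D(W_n)=0$ and $\pr\{D(W_0)\le r\}\le e^{-2np}$. In particular, in every coupling,
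\[
\pr\{\|W_n-W_0\|_\infty\le r\}\le e^{-2np}.
\]
\end{theorem}

{\bf Proof}. Split $J$ into a set $J_1$ with $p_1=\lfloor p/2\rfloor\ge p/3$ elements and its complement $J_2$. Let
\[
k=dy\le p/2,\qquad u_1=\frac{p_1}{p_1+1},\qquad u=1-\frac1{2y}.
\]
For $S_1\subset J_1$ and $S\subset J_2$ with $\#S=k$, let $\bm t(S_1,S)$ be the point with coordinates $u_1$ on $S_1$, $u$ on $S$, and $1$ elsewhere. Call $\mathcal G$ the set of these points. The restriction of $W_n$ to $\mathcal G$ is determined by comparing each coordinate of each observation with one threshold, so it has at most $2^{np}$ possible values. Let $D(w)$ be the uniform distance on $\mathcal G$ from $w$ to the set of those values.

Let $V$ be the sum of the ramps in (\ref{ramps}) with $H=\{j\}\cup H'$, where $j\in J_1$, $H'\subset J_2$ and $\#H'=d$. It is independent of $W_0-V$. Conditioning on $W_0-V$ and using Anderson's inequality,
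\begin{equation}\label{count}
\pr\{D(W_0)\le r\}\le2^{np}\,\pr\{\max_{\mathcal G}|V|\le r\}.
\end{equation}

At $\bm t(S_1,S)$ the tent $T_{\{j\}\cup H'}$ vanishes unless $j\in S_1$ and $H'\subset S$. In that case it equals $(u_1(1-u_1))^{1/2}(u(1-u))^{d/2}g_{j,H'}$, where the $g_{j,H'}$ are independent standard Gaussian variables that do not depend on $S_1$ or $S$. Thus
\[
V(\bm t(S_1,S))=\frac{\omega\,u_1^{\#S_1}}{\sqrt{p_1}}\sum_{j\in S_1}Y_j(S),
\]
where
\[
Y_j(S)=\binom kd^{-1/2}\sum_{H'\subset S}g_{j,H'},\qquad\omega^2=\binom kd\,u^{2k}\Big(\frac{1-u}u\Big)^d .
\]
We have $\binom kd\ge(k-d)^d/d!$, $d!\le e\sqrt d\,(d/e)^d$, $u^{2k}\ge e^{-d}u^d$ and $(1-u)/u\ge d/(2k)$. These give
\[
\omega^2\ge\frac{2^{-d}(1-1/y)^{2d}}{e\sqrt d},\qquad\text{and hence}\qquad r\le\frac{\omega\sqrt p}{24}.
\]

Given $S$, choose for $S_1$ either the set of $j$ with $Y_j(S)>0$ or the set with $Y_j(S)<0$, whichever gives the larger absolute sum. Since $u_1^{p_1}\ge1/e$,
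\[
\max_{\mathcal G}|V|\ge\frac\omega{2e}F,\qquad F:=\frac1{\sqrt{p_1}}\sum_{j\in J_1}\operatorname{Av}_S|Y_j(S)|,
\]
where $\operatorname{Av}_S$ is the average over all $S$. Each $Y_j(S)$ is standard Gaussian, so $\E F=\sqrt{2p_1/\pi}$, and $\sqrt p/24\le\E F/(4e)$. Therefore $\max_{\mathcal G}|V|\le r$ implies $F\le\frac12\E F$.

A given $H'$ is contained in a fraction at most $(2k/p)^d\le1/(128n)$ of the sets $S$. By the Cauchy--Schwarz inequality,
\[
F^2\le\sum_j\operatorname{Av}_SY_j(S)^2\le\sum_j\operatorname{Av}_S\sum_{H'\subset S}g_{j,H'}^2\le\frac{|g|^2}{128n}.
\]
As $F$ is a seminorm of $g$, its Lipschitz constant is at most $(128n)^{-1/2}$. Gaussian concentration now gives
\[
\pr\{F\le\tfrac12\E F\}\le\exp\big(-16n(\E F)^2\big)=\exp(-32np_1/\pi)\le e^{-3np}.
\]
Together with (\ref{count}) this proves the theorem.\qed

To deduce the lower bound in (\ref{large}), take
\[
y=\lceil x\rceil,\qquad d=\Big\lceil\frac{\ell+7}{x-2\log_2x}\Big\rceil .
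\]
If $x_0$ is large, then $d\le2\ell$ and $p/(2dy)\ge2^x/x^2$. Hence $(p/(2dy))^d\ge2^{\ell+7}=128n$, and Theorem \ref{lower} applies. Also $d\le h+Kh(\log x)/x+2$, so
\begin{equation}\label{rbound}
\log_2\frac{r^2}p\ge-h-K\Big(\log(2+h)+\frac{h\log x}x\Big).
\end{equation}
Since $\Delta\ge r/2$, part (ii) of Theorem \ref{main} is proved. We take $K_0$ at least as large as the constant in (\ref{rbound}).

\subsection{Small eigenvalues: the case of $p$ proportional to $\log n$}

We prove the lower bound in (i). If $c=0$, it suffices to note that $W_n$ has jumps of size $n^{-1/2}$ while $W_0$ is continuous, so that $\Delta\ge1/(2\sqrt n)$. Let then $c>0$, write $\beta=\beta(c)$, and fix $0<\varepsilon<\frac1{10}$. We shall bound $\|\cdot\|_\infty$ from below by the norm $\|\cdot\|_\nu$ of $L^2(\nu^{\otimes p})$, for a suitable $\nu$.

\medskip

{\em Choice of the measure.} The function $Z_\tau(\nu)\,e^{-(1-\tau-2\beta\tau)/c}$ is continuous and convex in $\tau\in(\frac12,1]$, and continuous and concave on the compact set of probability measures $\nu$. By (\ref{beta}), its maximum over $\nu$ is at least $1$ for each $\tau$. The minimax theorem (\cite{Sion}) provides one measure $\nu^*$ at which it is at least $1$ for all $\tau$. Let $\nu$ be the mixture of $\nu^*$ and the Lebesgue measure with weights $e^{-\varepsilon/c}$ and $1-e^{-\varepsilon/c}$. By monotonicity of the trace, $Z_\tau(\nu)\to\infty$ as $\tau\downarrow\frac12$, and
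\begin{equation}\label{saddle}
c\log Z_\tau(\nu)\ge1-\tau-2\beta\tau-\varepsilon\qquad(\tfrac12<\tau\le1).
\end{equation}

{\em Counting eigenvalues.} The covariance of $W$ on $L^2(\nu^{\otimes p})$ has the eigenvalues $\lambda_{\bm k}=\prod_j\lambda_{k_j}(\nu)$. Put
\[
\alpha=\frac{1+2\beta+4\varepsilon}c,\qquad\eta=e^{-\alpha p},\qquad R=\sum_{\bm k}\min(\lambda_{\bm k},\eta).
\]
We estimate $R$ through a sum of independent variables, as is done for tensor product fields in \cite{LT}. The function $\psi(\tau)=\log Z_\tau(\nu)-\alpha(1-\tau)$ attains its minimum over $(\frac12,1]$ at some point, which we now call $\tau$. By (\ref{saddle}),
\[
c\,\psi(\tau)\ge-2\beta-\varepsilon-4\varepsilon(1-\tau)\ge-2\beta-3\varepsilon .
\]
Let $k_1,\dots,k_p$ be independent with probabilities $\lambda_k(\nu)^\tau/Z_\tau(\nu)$, and let $S=\sum_j(\log\lambda_{k_j}(\nu)+\alpha)$. Then
\[
R=e^{p\psi(\tau)}\,\E\min\big(e^{(1-\tau)S},e^{-\tau S}\big).
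\]
The summands of $S$ are integrable, with mean $\psi'(\tau)$. This mean is zero if $\tau<1$ and nonpositive if $\tau=1$. In either case the law of large numbers shows that the last expectation is at least $e^{-o(p)}$. Hence
\begin{equation}\label{Rsize}
R\ge n^{-2\beta-3\varepsilon-o(1)},\qquad R/\eta\ge n^{1+\varepsilon-o(1)}.
\end{equation}

{\em Small balls.} The covariance of $W_0$ is that of $W$ minus an operator of rank one. By interlacing, its eigenvalues $\mu_i$ satisfy $\sum_i\min(\mu_i,\eta)\ge R-\eta$. Use Anderson's inequality, Markov's inequality for $\exp(-\|W_0\|_\nu^2/\eta)$, and $\log(1+2s)\ge\min(s,1)$. For every fixed $w$ they give
\begin{equation}\label{ball}
\pr\{\|W_0-w\|_\nu^2\le R/4\}\le e^{R/(4\eta)}\prod_i\Big(1+\frac{2\mu_i}\eta\Big)^{-1/2}\le\exp\Big(\frac12-\frac R{4\eta}\Big).
\end{equation}

{\em Counting samples.} Classify the points $z\in[0,1]$ by the value of $\lfloor n^3\nu([z,1])\rfloor$. If $z<z'$ are in the same class, then $\nu([z,z'))\le n^{-3}$. So if corresponding coordinates of two samples are always in the same class, the two empirical processes are at distance at most $\sqrt n\sqrt{p\,n^{-3}}=\sqrt p/n$ in the norm $\|\cdot\|_\nu$. All values of $W_n$ are thus covered by $(n^3+1)^{np}=\exp(n^{1+o(1)})$ balls of that radius.

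By (\ref{Rsize}) and (\ref{ball}), with probability tending to one $W_0$ is farther than $\sqrt R/2$ from all their centres. On that event, in any coupling and for large $n$,
\[
\|W_n-W_0\|_\infty\ge\frac{\sqrt R}2-\frac{\sqrt p}n\ge n^{-\beta-2\varepsilon}.
\]
As $\varepsilon$ is arbitrary, the proof of Theorem \ref{main} is complete.\qed

\subsection{Proof of Corollary \ref{cor}}

For large fixed $c$, both parts of Theorem \ref{main} apply to $p\sim c\log n$, with $x\to\log_2(c\log2)$. Comparing them gives $\beta(c)\sim1/(2\log_2c)$ as $c\to\infty$. Statements (a) and (b) now follow from (i), the properties of $\beta$ and the monotonicity of $\Delta$ in $p$, after passing to subsequences along which $p/\log n$ has a finite or infinite limit.

For (d), use (i) when that limit is finite. When it is infinite, $x\to\infty$, and (\ref{large}) shows that $\Delta=o(\sqrt p)$ is equivalent to $h\to\infty$, that is, to $p=n^{o(1)}$.

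For (c), fix a real number $a$ and let $p=\lfloor2^{\sqrt\ell}\ell^a\rfloor$. Then
\[
x=\sqrt\ell+(a-1)\log_2\ell+o(1),\qquad h=\sqrt\ell-(a-1)\log_2\ell+o(1).
\]
Thus $\log_2p-h=(2a-1)\log_2\ell+o(1)$, and the right side of (\ref{large}) is at most $K_0\log_2\ell$ for large $n$. Put $K_1=K_0+1$. For $a=-K_1$ we get $\delta\le\Delta\to0$. For $a=K_1$, (\ref{rbound}) gives $r\to\infty$. Hence $\Delta\to\infty$, and the functional $\min(D,1)$ shows that $\delta\to1$. Monotonicity in $p$ extends both conclusions to the stated ranges.\qed

\section{Final comments}

Below the critical dimension, the Brownian sheet approximates the null laws of all $1$-Lipschitz statistics of the empirical process at once, in the bounded Lipschitz metric. Above it, one such statistic tells the two processes apart with probability tending to one. This does not prevent particular statistics from having Gaussian approximations in higher dimensions, as in \cite{CCK,BP}, but these cannot be deduced from an invariance principle for the whole process in the uniform norm.

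By the quantile transformation, the upper bounds hold for every law with independent coordinates. Three questions remain open here: the rate for laws with dependent coordinates, a closed form for $Z_\tau$, and the exact power of $\log n$ in the critical dimension.

\section{Appendix}

\subsection*{Proof of Lemma \ref{vectors}}

Here $\|\cdot\|$ is the operator norm.

\medskip

{\em The embedding.} Revealing the signs $\epsilon_1,\dots,\epsilon_m$ one at a time gives
\[
\xi-\E\xi=\sum_{k=1}^m\epsilon_k\,a_k(\epsilon_1,\dots,\epsilon_{k-1}),\qquad|a_k|\le1 .
\]
Let $B_1,\dots,B_n$ be independent real Wiener processes. Put $\zeta_{i,0}=0$, and let $\zeta_{i,k}$ be the first time after $\zeta_{i,k-1}$ at which $B_i$ has moved by $\pm1$. These moves $\epsilon_{i,k}$ are independent symmetric signs, and they define $\xi_i$. Let $f_i(s)$ be $a_k(\epsilon_{i,1},\dots,\epsilon_{i,k-1})$ on $(\zeta_{i,k-1},\zeta_{i,k}]$ for $k\le m$, and zero afterwards. Then $X$ is the terminal value of the martingale $X_s=\sum_i\int_0^sf_i\,dB_i$. Put
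\[
S(s)=\sum_{i=1}^nf_i(s)\otimes f_i(s),\qquad\bar S(s)=\E S(s).
\]
Let $P$ be the orthogonal projection on the range of $S$, and let $B'$ be an independent Wiener process in $\R^M$. By L\'evy's characterization, $dB=S^{-1/2}dX_s+(I-P)\,dB'$ defines a Wiener process in $\R^M$, where $S^{-1/2}$ is the pseudoinverse. We have $X=\int_0^\infty S^{1/2}dB$. Define
\[
G=\int_0^\infty\bar S^{1/2}dB,\qquad Q=\int_0^\infty\|S^{1/2}-\bar S^{1/2}\|^2ds .
\]
The vector $G$ is Gaussian and has the covariance of $X$.

For $|\theta|\le1$, the variable $\langle\theta,X-G\rangle$ is the terminal value of a continuous martingale with quadratic variation at most $Q$. So $\E\exp(\pm u\langle\theta,X-G\rangle-u^2Q/2)\le1$ for $u>0$. Sum over $\theta\in\Theta$ and both signs, apply Jensen's inequality and optimize over $u$. This gives
\[
\E\max_{\theta\in\Theta}|\langle\theta,X-G\rangle|\le\sqrt{2\log(2\#\Theta)\,\E Q}.
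\]
It remains to show that $\E Q\le K(m+\log n)\log^3n$.

\medskip

{\em Square roots at a fixed time.} The matrix Bernstein inequality (\cite{Tropp}, Theorem 1.4) states that independent centred symmetric $M\times M$ matrices with $\|Y_i\|\le\gamma$ and $\|\sum_i\E Y_i^2\|\le v$ satisfy
\[
\pr\Big\{\Big\|\sum_iY_i\Big\|\ge u\Big\}\le2M\exp\Big(-\frac{u^2/2}{v+\gamma u/3}\Big).
\]
Fix $s$. For $y>0$ let $R_y=(\bar S+y)^{-1/2}$ and $E_y=R_y(S-\bar S)R_y$. The positive matrices $R_y(f_i\otimes f_i)R_y$ have norm at most $1/y$, and their expectations add up to at most $I$. After centring them we may take $\gamma=v=1/y$, so
\[
\pr\{\|E_y\|\ge u\}\le2n\,e^{-u^2y/3}\qquad(0<u\le1).
\]
Let $L=108\log n$. Apply this with $u=\frac13\sqrt{L/y}$ at the points $y=2^jL\le n^2$, $j\ge0$, of which there are at most $2n$. The norm $\|E_y\|$ is nonincreasing in $y$. Hence, outside an event of probability at most $4n^{-2}$, we have $\|E_y\|\le\frac12\sqrt{L/y}$ for all $y\in[L,n^2]$. For these $y$,
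\[
\|(\bar S+y)^{-1}-(S+y)^{-1}\|=\big\|R_y\big(I-(I+E_y)^{-1}\big)R_y\big\|\le\sqrt L\,y^{-3/2}.
\]
For every $y$ the same norm is at most $\min(1/y,n/y^2)$, because $S$ and $\bar S$ lie between $0$ and $nI$. Insert these bounds in the identity
\[
S^{1/2}-\bar S^{1/2}=\frac1\pi\int_0^\infty\sqrt y\,\big((\bar S+y)^{-1}-(S+y)^{-1}\big)\,dy .
\]
Outside the exceptional event we obtain $\|S^{1/2}-\bar S^{1/2}\|\le K\sqrt L\log n$. Always,
\begin{equation}\label{crude}
\|S^{1/2}-\bar S^{1/2}\|^2\le\max(\|S\|,\|\bar S\|)\le n .
\end{equation}
Therefore $\E\|S^{1/2}-\bar S^{1/2}\|^2\le K\log^3n$ for every $s$.

\medskip

{\em Large times.} The exit time of $(-1,1)$ satisfies $\E e^{\zeta_{1,1}/2}=1/\cos1<2$. By (\ref{crude}),
\[
\E\|S^{1/2}-\bar S^{1/2}\|^2\le2n\,\pr\{\zeta_{1,m}\ge s\}\le2n\,2^me^{-s/2}.
\]
The times $s\ge2(m+\log n)$ thus contribute at most $4$ to $\E Q$. The earlier times contribute at most $K(m+\log n)\log^3n$.\qed

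\end{document}
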